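\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Exc}{\overline{\mathcal E}_{\mathrm{amb}}}

\title{Sharp Minimax Rates for Abstention\\ under Class-Conditional Error Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax excess abstention of a binary classifier whose class-conditional errors must stay below levels $\alpha_0$ and $\alpha_1$. For every class of VC dimension $d\ge4$, every sample size $n$, all class priors $\pi_0,\pi_1$, all levels with $\alpha_0+\alpha_1\le 49/50$, and every failure probability $\delta\le1/5$, the rate is
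\[
\sum_{j\in\{0,1\}}\pi_{1-j}\min\left\{1,\sqrt{\frac{d+\log(1/\delta)}{n\pi_j\alpha_j}}\right\}.
\]
The previous bounds, due to Kalan, Deng and Hamidi, differ by a factor of order $\alpha^{-2}\sqrt{\log n}$ even for balanced classes with a common level $\alpha$. Our learner is randomized and improper, and it meets both constraints without slack. We also settle the rate for randomized learners that select their hypotheses from the class: for the hardest classes, $d$ must be replaced by $d\log(e/\alpha_j)$.
\end{abstract}

\section{Introduction}

A screening system may be required to miss at most one ill patient in a thousand and to raise a false alarm for at most one healthy patient in a hundred. When no classifier meets both requirements, the system can still meet them by referring some cases to a specialist. Referrals are expensive, so one wants to know how many additional referrals are caused by having to learn the system from a finite sample.

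In such applications the error levels are small and one class is often rare. A rate that treats the levels and the class priors as constants can therefore hide most of the cost. \citet{kdh} recently bounded the minimax excess abstention over a class of VC dimension $d$. For balanced classes, a common level $\alpha$ and constant confidence, their proofs give a lower bound of order $\alpha\sqrt{d/n}$ and an upper bound of order $\alpha^{-1}\sqrt{d\log(en)/n}$ for learners that meet the constraints without slack.

In this work we close this gap. In the balanced case the rate is $\min\{1,\sqrt{(d+\log(1/\delta))/(n\alpha)}\}$, so both earlier bounds are off by a power of $\alpha$. We obtain the rate for unequal levels and arbitrary priors as well, with universal constants and no condition on the sample size.

We first give the upper bounds. Known relative deviation inequalities remove the factor $\log n$ but leave a factor $\log(1/\alpha)$. Removing that factor requires a new learner, which builds a nested sequence of regions and applies a different safety margin on each. We then prove two lower bounds. The first matches this learner on every class of VC dimension at least four. The second shows that the factor $\log(1/\alpha)$ cannot in general be avoided by the learners that \citet{kdh} consider, which randomize over the hypothesis class and the constant classifier.

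\section{Related Work}

The closest work is \citet{kdh}, which gives a distribution-free treatment of a problem introduced by \citet{lei}. We use its formulation, including its notion of feasibility for randomized rules. We also build on two of its ideas: restoring feasibility by mixing with the constant-one classifier, and proving lower bounds with perturbed pairs of shattered points. Its mixing probability is a single number for each class, whereas ours varies over the feature space. Its paired points are light under both classes, whereas ours are light under one class and heavy under the other. We do not revisit its results on surrogate losses and optimization.

Neyman--Pearson classification constrains one error and minimizes the other \citep{sn}. Its distribution-free rates were characterized up to logarithmic factors by \citet{kk}. For the cost-based model of abstention \citep{chow}, \citet{jiang} determines the realizable minimax rate up to constants. Neither model has two error constraints.

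Our separation between proper and improper learners has a counterpart in agnostic classification with small optimal error $L^*$. \citet{hlz} showed that proper learners lose a factor $\sqrt{\log(1/L^*)}$ there, and \citet{mqz} obtained the optimal improper rate. Those results concern a single unconstrained risk, and our proofs do not invoke them. Our proper lower bound does borrow from \citet{hlz} the device of hiding slightly lighter points among many others.

Finally, the upper bound draws on known ways of removing logarithms. Analyzing fresh data inside a previously learned region of small mass goes back to \citet{simon} and \citet{hanneke}. Splitting the space into regions that are controlled at different scales is used by \citet{hlz} and \citet{hwx}. We combine these ideas with the standard greedy rule for maximum coverage and with randomization that depends on the region.

\section{Problem Setting}

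We keep the notation of \citet{kdh}. A distribution $P$ on $\cX\times\{0,1\}$ has priors $\pi_0,\pi_1>0$, class-conditional distributions $P_0,P_1$, and marginal $P_X=\pi_0P_0+\pi_1P_1$. A pair of functions $h_0,h_1:\cX\to\{0,1\}$ retains label $j$ at $x$ if $h_j(x)=1$, and abstains if it retains both labels. Its errors and its ambiguity risk are
\[
R_j(h_j):=P_j(h_j=0),\qquad R_\amb(h_0,h_1):=P_X(h_0=h_1=1).
\]
Let $\cH$ be a class of such functions with VC dimension $1\le d<\infty$, and let $\alpha_0,\alpha_1\in(0,1)$. The benchmark is
\begin{equation}\label{eq:pop}
R^*_\amb:=\inf\{R_\amb(h_0,h_1):\ h_0,h_1\in\cH,\ R_0(h_0)\le\alpha_0,\ R_1(h_1)\le\alpha_1\}.
\end{equation}
We write $\mathcal P_\cH$ for the set of distributions with priors $\pi_0,\pi_1$ under which these constraints can be met.

A \emph{learner} maps an i.i.d.\ sample $S^n=\{(X_i,Y_i)\}_{i=1}^n$ and independent randomness $\zeta$ to a pair $(\widetilde h_0,\widetilde h_1)$. We call it \emph{proper} if both functions always lie in $\cH^+:=\cH\cup\{\one\}$, as in Definition~2 of \citet{kdh}. Given the sample, its errors and its \textbf{excess ambiguity risk} are
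\[
\overline R_j:=\mathbb E_\zeta R_j(\widetilde h_j),\qquad
\Exc:=\overline R_\amb-R^*_\amb,\quad\text{where }\ \overline R_\amb:=\mathbb E_\zeta R_\amb(\widetilde h_0,\widetilde h_1).
\]
Our upper bounds hold against a stronger benchmark. Let $R^{\mathrm{mix}}_\amb$ be the infimum of the mean ambiguity risk over finitely supported distributions on $\cH^+\times\cH^+$ whose mean errors are at most $\alpha_0$ and $\alpha_1$. It is defined for every $P$, and $R^{\mathrm{mix}}_\amb\le R^*_\amb$ on $\mathcal P_\cH$.

It is convenient to work with the \emph{exclusion sets} $\cA:=\{\{h=0\}:h\in\cH^+\}$. This family contains $\emptyset$ and has VC dimension at most $2d$. We write $\mu f=\int f\,d\mu$ and $n_j=\#\{i:Y_i=j\}$. The letters $c$ and $C$, with or without subscripts, denote positive universal constants. We make the usual measurability assumptions on $\cH$; countability suffices.

\section{Minimax Rates}

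Fix $\delta\in(0,1)$ and put $D:=d+\log(1/\delta)$. Let
\[
D_j^\imp:=D,\qquad D_j^\pr:=d\log(e/\alpha_j)+\log(1/\delta).
\]
For $\diamond\in\{\imp,\pr\}$, define
\begin{equation}\label{eq:rate}
\psi_j^\diamond:=\min\left\{1,\sqrt{\frac{D_j^\diamond}{n\pi_j\alpha_j}}\right\},
\qquad
\Psi^\diamond:=\pi_1\psi_0^\diamond+\pi_0\psi_1^\diamond .
\end{equation}
We show that $\Psi^\imp$ is the rate for unrestricted learners and that $\Psi^\pr$ is the worst-case rate for proper learners.

\subsection{Weighted Empirical Constrained Learner and Upper Bounds}\label{sec:learner}

The learner has an improper and a proper version, indexed by $\diamond$. Neither needs to know the priors. For each class $j$ it first computes a weight $w_j$ and a probability $q_j$, both functions on $\cX$. Let $C_0\ge2$ be a sufficiently large universal constant, and set
\[
\gamma_j:=C_0\sqrt{\frac{D_j^\diamond}{n_j\alpha_j}}\in(0,\infty],
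\qquad
\nu_j(B):=\frac1n\#\{i:X_i\in B,\ Y_i=1-j\}.
\]
For $\diamond=\imp$, let $K_j$ be the least integer $k\ge1$ with $256^k\alpha_j\ge1$. For $\diamond=\pr$, let $K_j=1$.

If $\gamma_j\ge1/2$, call class $j$ \emph{inactive} and set $q_j\equiv0$. Otherwise call it \emph{active} and carry out the following steps, in which the index $j$ is suppressed.

\begin{enumerate}
\item Split off from the class-$j$ observations, in order of appearance, disjoint blocks of sizes $m_k=\lfloor n_j2^{-k-1}\rfloor$ for $k=0,\dots,K-1$. Let $\widehat\mu_k$ be the empirical distribution of block $k$.
\item Set $U_K=\cX$. For $k=K-1,\dots,1$, let
\[
\cA_k:=\{A\in\cA:\ \widehat\mu_k(A\cap U_{k+1})\le2\cdot4^k\alpha\}.
\]
Choose $B_1,\dots,B_{4^k}\in\cA_k$ in turn, with $B_i$ maximizing $\nu\bigl((B_i\cap U_{k+1})\setminus\bigcup_{l<i}B_l\bigr)$. Set $U_k:=U_{k+1}\cap\bigcup_iB_i$.
\item Set $U_0=\emptyset$ and $V_k=U_k\setminus U_{k-1}$, so that $V_1,\dots,V_K$ partition $\cX$. Define
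\[
w:=\sum_{k=1}^K(1-2^k\gamma)_+\one_{V_k},\qquad q:=\frac{w^2}{1+6\gamma}.
\]
\end{enumerate}

Write $\widehat\mu_{j,0}$ for the empirical distribution of block $0$ of class $j$. The learner now optimizes over finitely supported distributions $\Lambda$ of a pair $(A_0,A_1)\in\cA\times\cA$:
\begin{equation}\label{eq:emp}
\begin{aligned}
\underset{\Lambda}{\text{minimize}}\quad&
\widehat L(\Lambda):=\mathbb E_\Lambda\,\frac1n\sum_{i=1}^n\prod_{j=0}^1\bigl(1-q_j(X_i)\one_{A_j}(X_i)\bigr)\\
\text{subject to}\quad&
\mathbb E_\Lambda\,\widehat\mu_{j,0}(w_j\one_{A_j})\le\alpha_j(1+3\gamma_j)\quad\text{for each active }j.
\end{aligned}
\end{equation}
Only the traces of the sets on the sample matter, so this is a finite linear program. It is feasible because $\emptyset\in\cA$. Let $\widehat\Lambda$ be a solution. Draw $(A_0,A_1)\sim\widehat\Lambda$ and $\xi_0,\xi_1$ uniform on $(0,1]$, all three independently, and output
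\begin{equation}\label{eq:out}
\widetilde h_j(x):=1-\one\{x\in A_j,\ q_j(x)\ge\xi_j\},\qquad j\in\{0,1\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:imp}
For every $P$, every $n\ge1$ and all $\alpha_0,\alpha_1,\delta\in(0,1)$, the learner \eqref{eq:out} with $\diamond=\imp$ satisfies, with probability at least $1-\delta$ over $S^n$,
\[
\overline R_0\le\alpha_0,\qquad\overline R_1\le\alpha_1,\qquad
\overline R_\amb\le R^{\mathrm{mix}}_\amb+C\Psi^\imp .
\]
In particular, $\Exc\le C\Psi^\imp$ on this event if $P\in\mathcal P_\cH$.
\end{theorem}

When $\diamond=\pr$, the function $q_j$ is constant, so the learner is proper. It is then essentially the randomized learner of \citet{kdh}, tuned with the inequality of \citet{lls}.

\begin{theorem}[Upper bound for the proper learner]\label{thm:pr}
With $\diamond=\pr$, the conclusions of Theorem~\ref{thm:imp} hold with $\Psi^\pr$ in place of $\Psi^\imp$.
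\end{theorem}

The nested regions remove the logarithm for the following reason. The region $U_k$ has class-$j$ mass at most $256^k\alpha$. Estimating errors of order $\alpha$ inside it therefore involves a factor of order $k$ in place of $\log(1/\alpha)$, and a safety margin $2^k\gamma$ absorbs this factor. On the other hand, the greedy step ensures that a feasible exclusion set meets $V_k$ in only an $O(4^{-k})$ fraction of the other class. The margins thus cost $\sum_k2^k\gamma\,4^{-k}=O(\gamma)$ in total.

\subsection{Minimax Lower Bounds}

The lower bounds remain valid if the learner knows the priors and is allowed some slack in the constraints.

\begin{definition}[Minimax excess ambiguity]
Fix slacks $r_0,r_1\ge0$. A learner \emph{achieves} $\varepsilon$ if, for every $P\in\mathcal P_\cH$,
\[
\mathbb P_{S^n}\bigl(\overline R_0\le\alpha_0+r_0,\ \ \overline R_1\le\alpha_1+r_1,\ \ \Exc\le\varepsilon\bigr)\ge1-\delta .
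\]
Let $\mathfrak M^\imp(\cH)$ be the infimum of the values achieved by arbitrary learners, and let $\mathfrak M^\pr(\cH)$ be the infimum over proper learners.
\end{definition}

In the next three statements, $d\ge4$, $\alpha_0+\alpha_1\le49/50$ and $\delta\le1/5$, while $n$ and the priors are arbitrary. The universal constant $c_0$ is sufficiently small.

\begin{theorem}[Lower bound]\label{thm:low}
If $r_j\le c_0\alpha_j\psi_j^\imp$ for $j\in\{0,1\}$, then every class $\cH$ of VC dimension $d$ satisfies $\mathfrak M^\imp(\cH)\ge c\Psi^\imp$.
\end{theorem}

\begin{theorem}[Lower bound for proper learners]\label{thm:lowpr}
There is a countable class $\cH_d$ of VC dimension $d$, depending only on $d$, such that $\mathfrak M^\pr(\cH_d)\ge c\Psi^\pr$ whenever $r_j\le c_0\alpha_j\psi_j^\pr$ for $j\in\{0,1\}$.
\end{theorem}

Together, the four theorems give the following characterization.

\begin{corollary}[Minimax rates]
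For $r_0=r_1=0$, up to universal constants,
\[
\mathfrak M^\imp(\cH)\asymp\Psi^\imp\ \text{ for every $\cH$ of VC dimension $d$},
\qquad
\sup_{\cH:\,\mathrm{VC}(\cH)=d}\mathfrak M^\pr(\cH)\asymp\Psi^\pr .
\]
\end{corollary}

\begin{remark}
Theorem~\ref{thm:low} contains Theorem~3 of \citet{kdh}. Indeed, take $\delta=1/5$ and $n\ge d$, so that $\psi_j^\imp\ge\sqrt{d/n}$. A learner that meets the relaxed constraints with probability $5/6$ must then, for some $P$, have excess of order $\Psi^\imp\ge\sqrt{d/n}$ with probability at least $1/30$.
\end{remark}

\begin{remark}
Some restriction on the levels is necessary: if $\alpha_0+\alpha_1\ge1$, guessing the label with a suitably biased coin is feasible and never abstains. Also, Theorem~\ref{thm:lowpr} cannot hold for all classes, since every learner is proper for the class of all functions on $d$ points.
\end{remark}

The idea behind Theorem~\ref{thm:low} is to place paired points in a region of class-$0$ mass about $\alpha_0$ and of constant class-$1$ mass. Only about $n\pi_0\alpha_0$ observations carry information on which point of each pair is lighter under $P_0$, so a relative difference of order $\psi_0^\imp$ goes undetected. To stay feasible, the learner must retain label $0$ on an additional fraction $\psi_0^\imp$ of the region. This costs order $\pi_1\psi_0^\imp$ in ambiguity. In Theorem~\ref{thm:lowpr}, the class forces a proper learner to find the lighter point among about $\alpha_0^{-1/2}$ candidates, which produces the logarithm.

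\section{Conclusion}

We determined the minimax excess ambiguity under two class-conditional error constraints, jointly in the dimension, the sample size, the confidence, the levels and the priors. The rate is governed by $n\pi_j\alpha_j$, the expected number of class-$j$ observations on which an error is permitted. Randomizing over the hypothesis class can cost an additional factor $\sqrt{\log(1/\alpha_j)}$, and randomizing differently on nested regions avoids it. Our results are statistical, and we make no claim of computational efficiency. The proper rate of an individual class remains open, as does the full trade-off between ambiguity and larger slacks.

\appendix
\section*{Appendix}

\section{Proof of Theorems~\ref{thm:imp} and~\ref{thm:pr} [Upper bounds]}

We use two known results. Let $\widehat\mu$ be the empirical distribution of $m$ i.i.d.\ draws from $\mu$, let $\mathcal B$ be a family of sets of VC dimension at most $d'\ge1$, and let $\eta\in(0,1)$.
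\begin{itemize}
\item[(F1)] \citep{lls,hs} Let $\theta\in(0,1]$ and $p\in(0,1/2]$ satisfy $m\theta^2p\ge C(d'\log(e/p)+\log(1/\eta))$. With probability at least $1-\eta$, all $B\in\mathcal B$ satisfy $|\widehat\mu(B)-\mu(B)|\le\theta(\mu(B)+p)$.
\item[(F2)] \citep{tal} With probability at least $1-\eta$, all $B\in\mathcal B$ satisfy $|\widehat\mu(B)-\mu(B)|\le C\sqrt{(d'+\log(1/\eta))/m}$.
\end{itemize}
The next two lemmas are proved in Appendix~\ref{app:aux}. The first localizes (F1), and the second compares error terms with the rate.

\begin{lemma}\label{lem:local}
Fix a set $V$ with $\mu(V)\le v$. Let $0<p\le\min\{v,1\}/2$ and $\theta\in(0,1]$. If $m\theta^2p\ge C_1(d\log(ev/p)+\log(1/\eta))$, then with probability at least $1-\eta$,
\[
|\widehat\mu(A\cap V)-\mu(A\cap V)|\le\theta\bigl(\mu(A\cap V)+p\bigr)\quad\text{for all }A\in\cA .
\]
\end{lemma}

\begin{lemma}\label{lem:rates}
For $\diamond\in\{\imp,\pr\}$ and $j\in\{0,1\}$:
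\begin{itemize}
\item[(a)] $\min\{1,\sqrt{D/n}\}\le\Psi^\diamond$;
\item[(b)] $\alpha_j^{7/8}\psi_j^\diamond\le3\Psi^\diamond$;
\item[(c)] if $n\pi_j\alpha_j\ge D$, then $\min\{1,\alpha_j^{-1/6}\sqrt{D/n}\}\le2\Psi^\imp$.
\end{itemize}
\end{lemma}

The main step concerns one class at a time. Fix $j$, suppress it as in Section~\ref{sec:learner}, and write $\mu=P_j$ and $\bar\gamma=\min\{1,\gamma\}$. Let $\operatorname{conv}\cA$ be the set of finite convex combinations of indicators of members of $\cA$.

\begin{proposition}\label{prop:one}
With probability at least $1-\delta/4$, the following hold for all $g\in\operatorname{conv}\cA$.
\begin{itemize}
\item[(a)] If the class is active and $\mu g\le\alpha$, then $\widehat\mu_0(wg)\le\alpha(1+3\gamma)$.
\item[(b)] If the class is active and $\widehat\mu_0(wg)\le\alpha(1+3\gamma)$, then $\mu(qg)\le\alpha$.
\item[(c)] If $\mu g\le\alpha$, then $\nu((1-q)g)\le40\bar\gamma\,\nu(\cX)$ and $\mu((1-q)g)\le10\bar\gamma\alpha^{7/8}$.
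\end{itemize}
\end{proposition}

\begin{proof}
Condition on all labels and on the observations of class $1-j$. Then $\nu$ and $\gamma$ are fixed, and the blocks are independent i.i.d.\ samples from $\mu$. For an inactive class, (c) is immediate from $\bar\gamma\ge1/2$. So assume $\gamma<1/2$, which gives $n_j\alpha\ge4C_0^2D$. By the choice of $K$,
\begin{equation}\label{eq:K}
2^{K-1}\le\alpha^{-1/8}.
\end{equation}
Hence $n_j2^{-k-1}\ge1$ and $m_k\ge n_j2^{-k-2}$ for $0\le k\le K-1$. Put $\eta_k=\delta2^{-k-3}$. We apply Lemma~\ref{lem:local} at most twice with each $\eta_k$, $k\ge1$, so the total failure probability is at most $\delta/4$.

\medskip\noindent\textbf{Mass of the regions.}
Let $\diamond=\imp$. We show by downward induction that
\begin{equation}\label{eq:mass}
\mu(U_k)\le256^k\alpha,\qquad1\le k\le K.
\end{equation}
For $k=K$ this holds by the definition of $K$. Let $k<K$ and suppose it holds for $k+1$. The set $U_{k+1}$ is determined by $\nu$ and the blocks with index above $k$. Condition on those blocks and apply Lemma~\ref{lem:local} to block $k$, with
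\[
V=U_{k+1},\quad v=256^{k+1}\alpha,\quad p=4^k\alpha\le64^{-k},\quad\theta=1/2,\quad\eta=\eta_k .
\]
We have $m_k\theta^2p\ge C_0^22^{k-2}D$, while the lemma requires at most $CkD$. It therefore applies for large $C_0$, and it yields
\begin{equation}\label{eq:screen}
\mu(A)\le4^k\alpha\ \Longrightarrow\ A\in\cA_k
\ \Longrightarrow\ \mu(A\cap U_{k+1})\le5\cdot4^k\alpha
\qquad(A\in\cA).
\end{equation}
Since $U_k$ is a union of $4^k$ sets $A\cap U_{k+1}$ with $A\in\cA_k$, we get $\mu(U_k)\le5\cdot16^k\alpha\le256^k\alpha$.

\medskip\noindent\textbf{Coverage of the other class.}
Let $1\le k<K$ and $A\in\cA_k$. The set $A$ is a candidate in each of the $4^k$ greedy steps, so each step adds $\nu$-mass at least $\nu(A\cap V_{k+1})$. The added pieces are disjoint, and hence $\nu(A\cap V_{k+1})\le4^{-k}\nu(\cX)$.

Now let $g\in\operatorname{conv}\cA$ satisfy $\mu g\le\alpha$. By Markov's inequality, the components of $g$ with $\mu(A)>4^k\alpha$ have total weight at most $4^{-k}$. All other components belong to $\cA_k$ by \eqref{eq:screen}. Thus $\nu(g\one_{V_{k+1}})\le2\cdot4^{-k}\nu(\cX)$, and so
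\begin{equation}\label{eq:cover}
\nu(g\one_{V_k})\le8\cdot4^{-k}\nu(\cX),\qquad1\le k\le K.
\end{equation}
The case $k=1$ is trivial. In particular, \eqref{eq:cover} also holds for $\diamond=\pr$.

\medskip\noindent\textbf{Deviations on each region.}
Put $\theta_k=2^k\gamma$ and $p_k=2^{-3k/2}\alpha$. Then
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\theta_kp_k=\alpha\gamma\sum_{k\ge1}2^{-k/2}\le3\alpha\gamma .
\end{equation}
Block $0$ is independent of the regions. For each $k\le K$ with $\theta_k<1$, apply Lemma~\ref{lem:local} to this block with parameters $V_k,p_k,\theta_k,\eta_k$. We have
\[
m_0\theta_k^2p_k\ge C_0^22^{k/2}D_j^\diamond/4 .
\]
For $\diamond=\imp$, take $v=256^k\alpha$ by \eqref{eq:mass}; the lemma then requires at most $CkD$. For $\diamond=\pr$, only $k=1$ occurs; take $v=1$, and the lemma requires at most $CD_j^\pr$. In both cases it applies for large $C_0$. Averaging over the components of $g$, we obtain
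\begin{equation}\label{eq:dev}
|\widehat\mu_0(g\one_{V_k})-\mu(g\one_{V_k})|\le\theta_k\bigl(\mu(g\one_{V_k})+p_k\bigr)
\quad\text{for all }g\in\operatorname{conv}\cA .
\end{equation}

\medskip\noindent\textbf{Proof of (a) and (b).}
On $V_k$ we have $w=1-\theta_k$ if $\theta_k<1$, and $w=0$ otherwise. In the first case, \eqref{eq:dev} gives
\begin{align*}
(1-\theta_k)\widehat\mu_0(g\one_{V_k})&\le\mu(g\one_{V_k})+\theta_kp_k,\\
(1-\theta_k)^2\mu(g\one_{V_k})&\le(1-\theta_k)\widehat\mu_0(g\one_{V_k})+\theta_kp_k .
\end{align*}
Summing over $k$ and using \eqref{eq:sum},
\[
\widehat\mu_0(wg)\le\mu g+3\alpha\gamma,\qquad
\mu(w^2g)\le\widehat\mu_0(wg)+3\alpha\gamma .
\]
The first inequality gives (a). The second gives (b), since $q=w^2/(1+6\gamma)$.

\medskip\noindent\textbf{Proof of (c).}
On $V_k$ we have $1-q\le(1-w^2)+6\gamma\le5\theta_k$. By \eqref{eq:cover},
\[
\nu((1-q)g)\le\sum_{k\ge1}5\cdot2^k\gamma\cdot8\cdot4^{-k}\nu(\cX)=40\gamma\,\nu(\cX).
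\]
By \eqref{eq:K}, $\mu((1-q)g)\le5\cdot2^K\gamma\alpha\le10\gamma\alpha^{7/8}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:imp} and~\ref{thm:pr}]
We intersect the events of Proposition~\ref{prop:one} for $j=0,1$ with two further events, each of probability at least $1-\delta/4$.

\medskip\noindent\textbf{Class counts.}
Since $\log(16/\delta)\le3D$, the Chernoff bounds show that with probability at least $1-\delta/4$,
\begin{equation}\label{eq:counts}
n\pi_j/2-3D\le n_j\le2n\pi_j+6D,\qquad j\in\{0,1\}.
\end{equation}
If $n\pi_j\ge12D$, this gives $n_j\ge n\pi_j/4$. Otherwise $\psi_j^\diamond\ge1/4$. In both cases,
\begin{equation}\label{eq:gamma}
\bar\gamma_j\le2C_0\psi_j^\diamond .
\end{equation}
For $\diamond=\pr$, set $J=\{0,1\}$ and $\alpha_*=1$. For $\diamond=\imp$, set $J=\{j:n\pi_j\alpha_j\ge D\}$ and $\alpha_*=\min_{j\in J}\alpha_j$, with $\alpha_*=1$ if $J$ is empty. These quantities are not random. On \eqref{eq:counts}, every $j\notin J$ has $n_j\alpha_j\le8D$ and is therefore inactive.

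\medskip\noindent\textbf{Uniform convergence for the objective.}
Write $U_{j,k}$ for the regions of class $j$. The value of $q_j$ on the $k$th part of the partition is nonincreasing in $k$, so $\{q_j\ge\xi_j\}$ is always one of these regions. For an inactive class it is $U_{j,0}=\emptyset$. Consider the sets
\begin{equation}\label{eq:sets}
\cX\setminus\bigl((A_0\cap U_{0,k_0})\cup(A_1\cap U_{1,k_1})\bigr)
\qquad\text{and}\qquad A_j\setminus U_{j,k_j},
\end{equation}
where $A_0,A_1\in\cA$, $0\le k_j\le K_j$, and $k_j=0$ if $j\notin J$.

Put $T=3\alpha_*^{-1/4}$. By \eqref{eq:K}, the set $A_j$ and the regions of a class $j\in J$ involve at most $\sum_{k=0}^{K_j-1}4^k\le\frac43\alpha_*^{-1/4}$ members of $\cA$. Each set in \eqref{eq:sets} is thus obtained by substituting at most $T$ members of $\cA$ into one of at most $3(T+1)^2$ Boolean formulas. This list of formulas does not depend on the sample.

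For a fixed formula, consider the family of all its substitution instances. By Sauer's lemma it has at most $(eN/2d)^{2dT}$ traces on $N\ge2d$ points, so its VC dimension is at most $CdT\log(2T)$. Apply (F2) to the sets $G\times\{y\}$, with a union bound over the formulas and over $y\in\{0,1\}$. With probability at least $1-\delta/4$, every such set has empirical and true probabilities that differ by at most
\begin{equation}\label{eq:eps}
\epsilon:=\min\left\{1,\ C\sqrt{\frac{dT\log(2T)+\log(1/\delta)}n}\right\}
\le C\min\left\{1,\ \alpha_*^{-1/6}\sqrt{\frac Dn}\right\}\le C\Psi^\diamond .
\end{equation}
The last inequality is Lemma~\ref{lem:rates}(a) or (c).

Let $L(\Lambda):=\mathbb E_\Lambda P_X\prod_j(1-q_j\one_{A_j})$, so that $\overline R_\amb=L(\widehat\Lambda)$. The functions $\prod_j(1-q_j\one_{A_j})$ and $(1-q_j)\one_{A_j}$ are averages over $(\xi_0,\xi_1)$ of indicators of sets in \eqref{eq:sets}. Also, $\cX$ is one of these sets. Hence, for all $\Lambda$ and all $g\in\operatorname{conv}\cA$,
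\begin{equation}\label{eq:transfer}
|L(\Lambda)-\widehat L(\Lambda)|\le2\epsilon,\qquad
\pi_{1-j}P_{1-j}((1-q_j)g)\le\nu_j((1-q_j)g)+\epsilon,\qquad
\nu_j(\cX)\le\pi_{1-j}+\epsilon .
\end{equation}

\medskip\noindent\textbf{Feasibility.}
We have $\overline R_j=P_j(q_j\,\mathbb E_{\widehat\Lambda}\one_{A_j})$. This is zero for an inactive class. For an active class it is at most $\alpha_j$ by Proposition~\ref{prop:one}(b).

\medskip\noindent\textbf{Ambiguity.}
Let $\Lambda$ be any competitor in the definition of $R^{\mathrm{mix}}_\amb$. Denote its mean ambiguity risk by $R_\amb(\Lambda)$, and put $g_j=\mathbb E_\Lambda\one_{A_j}$. Since $P_jg_j\le\alpha_j$, Proposition~\ref{prop:one}(a) shows that $\Lambda$ is feasible for \eqref{eq:emp}. Therefore $L(\widehat\Lambda)\le L(\Lambda)+4\epsilon$. The product of two numbers in $[0,1]$ is $1$-Lipschitz in each, so
\[
L(\Lambda)\le R_\amb(\Lambda)+\sum_{j=0}^1P_X((1-q_j)g_j).
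\]
By Proposition~\ref{prop:one}(c) and \eqref{eq:transfer},
\[
P_X((1-q_j)g_j)\le10\bar\gamma_j\alpha_j^{7/8}+40\bar\gamma_j\pi_{1-j}+41\epsilon .
\]
This is at most $C\Psi^\diamond$ by \eqref{eq:gamma}, \eqref{eq:eps} and Lemma~\ref{lem:rates}(b). Taking the infimum over $\Lambda$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:low} [Lower bound]}\label{app:low}

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{D_{\mathrm{KL}}/2}$ and the Bretagnolle--Huber inequality $\Pi(E)+\Pi'(E^c)\ge\frac12\exp(-D_{\mathrm{KL}}(\Pi\|\Pi'))$; see \citet[Chapter~2]{tsy}.

Given the sample, write $g_j(x)=\mathbb P_\zeta(\widetilde h_j(x)=0)$, so that $\overline R_j=P_jg_j$. Call the output \emph{feasible} if $P_jg_j\le\alpha_j+r_j$ for both $j$. Put $s:=r_0+r_1+\pi_1r_0/\alpha_0$. By Lemma~\ref{lem:rates}(b),
\begin{equation}\label{eq:slack}
r_j\le c_0\alpha_j\psi_j^\diamond\ \text{ for both }j\quad\Longrightarrow\quad s\le7c_0\Psi^\diamond .
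\end{equation}
The following lemma adapts the multiplier argument behind the Neyman--Pearson lemma.

\begin{lemma}\label{lem:cert}
Let $A_0^*,A_1^*$ be exclusion sets of members of $\cH$, with $P_j(A_j^*)=\alpha_j$ and $P_X(A_0^*\cap A_1^*)=0$. Let $0\le\lambda\le1/\alpha_0$. If the output is feasible and $(P_0-P_1)g_1\le(P_0-P_1)(A_1^*)$, then
\[
\Exc\ge\pi_1(P_1-\lambda P_0)(\one_{A_0^*}-g_0)-s .
\]
\end{lemma}

\begin{proof}
We have $R^*_\amb\le1-P_X(A_0^*)-P_X(A_1^*)$ and $\overline R_\amb\ge1-P_Xg_0-P_Xg_1$. Hence $\Exc\ge\sum_jP_X(\one_{A_j^*}-g_j)$. For the term $j=0$, write $P_X=\pi_1(P_1-\lambda P_0)+(\pi_0+\pi_1\lambda)P_0$. By feasibility, the second part contributes at least $-(1+\pi_1/\alpha_0)r_0$. For the term $j=1$, write $P_X=\pi_0(P_0-P_1)+P_1$. This term is at least $-r_1$.
\end{proof}

We now prove the following claim for arbitrary $r_0,r_1\ge0$.
\begin{quote}
$(\star)$ For every learner there is $P\in\mathcal P_\cH$ such that, with probability greater than $\delta$, the output is infeasible or $\Exc\ge10^{-7}\pi_1\psi_0^\imp-s$.
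\end{quote}
The claim implies the theorem. Indeed, after exchanging the labels if necessary, $\pi_1\psi_0^\imp\ge\Psi^\imp/2$, and \eqref{eq:slack} controls $s$ when $c_0$ is small.

\medskip\noindent\textbf{Construction of the distributions.}
Put
\[
\rho=\frac1{100},\qquad\tau=\frac{\psi_0^\imp}{100},\qquad\beta=\frac{1-\alpha_1}{1+\rho}.
\]
The condition $\alpha_0+\alpha_1\le49/50$ gives $\beta\ge1/51$. It also gives $1.01^2\alpha_0\le\alpha_0+1/50\le1-\alpha_1$, so $\alpha_0(1+\tau)\le\beta$.

Let $m\ge1$ satisfy $2m+2\le d$. Take a shattered set consisting of $x_0$, $x_1$ and $m$ pairs of points. For $\sigma\in\{-1,+1\}^m$, the sign $\sigma_i$ selects an ordering $(a_i^\sigma,b_i^\sigma)$ of the $i$th pair. Let $P^\sigma$ have priors $\pi_0,\pi_1$ and the following conditional masses.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$x_0$&$x_1$&$a_i^\sigma$&$b_i^\sigma$\\
\midrule
$P_0^\sigma$&$1-\alpha_0-\rho\alpha_0(1+\tau)$&$(1-\rho)\alpha_0$&$\rho\alpha_0/m$&$\rho\alpha_0(1+\tau)/m$\\
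$P_1^\sigma$&$\alpha_1$&$(1-\rho)\beta$&$\rho\beta/m$&$\rho\beta/m$\\
\bottomrule
\end{tabular}
\end{center}
Both rows sum to one over the $2m+2$ points. We have $P_0^\sigma\le P_1^\sigma$ at every point other than $x_0$, and therefore $P_0^\sigma(x_0)\ge P_1^\sigma(x_0)>0$.

By shattering, $\cH$ has exclusion sets whose traces on these points are $A_0^*=\{x_1,a_1^\sigma,\dots,a_m^\sigma\}$ and $A_1^*=\{x_0\}$. They satisfy $P_j^\sigma(A_j^*)=\alpha_j$, so $P^\sigma\in\mathcal P_\cH$. The signs of $P_0^\sigma-P_1^\sigma$ show that every $g_1:\cX\to[0,1]$ satisfies the hypothesis of Lemma~\ref{lem:cert}.

\medskip\noindent\textbf{Reduction to estimating the signs.}
Take $\lambda=2\beta/(\alpha_0(2+\tau))\in[1,1/\alpha_0]$. The measure $P_1^\sigma-\lambda P_0^\sigma$ is nonpositive at $x_0$ and nonnegative at $x_1$. It equals $\rho\beta\tau/(m(2+\tau))$ at $a_i^\sigma$ and the negative of this at $b_i^\sigma$. Define
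\[
\ell_{\sigma,i}:=\tfrac12\bigl(1-g_0(a_i^\sigma)+g_0(b_i^\sigma)\bigr)\in[0,1],
\qquad H_\sigma:=\frac1m\sum_{i=1}^m\ell_{\sigma,i}.
\]
By Lemma~\ref{lem:cert}, a feasible output satisfies
\[
\Exc\ge\pi_1\frac{2\rho\beta\tau}{2+\tau}H_\sigma-s\ge10^{-6}\pi_1\psi_0^\imp H_\sigma-s .
\]
Write $\Pi^\sigma=(P^\sigma)^{\otimes n}$. It remains to find $\sigma$ with $\Pi^\sigma(H_\sigma\ge1/4)>\delta$.

\medskip\noindent\textbf{KL divergence bound.}
If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then $\ell_{\sigma,i}+\ell_{\sigma',i}=1$ for every sample, and
\begin{equation}\label{eq:kl}
D_{\mathrm{KL}}(\Pi^\sigma\|\Pi^{\sigma'})
=\frac{n\pi_0\rho\alpha_0}m\,\tau\log(1+\tau)
\le\frac{n\pi_0\alpha_0\tau^2}m\le\frac D{10^4m}.
\end{equation}

\medskip\noindent\textbf{Case (I): $d\ge\log(1/\delta)$.}
We use Assouad's averaging argument. Take $m=\lfloor(d-2)/2\rfloor\ge d/5\ge D/10$. By \eqref{eq:kl} and Pinsker's inequality, neighboring laws are within $1/10$ in total variation. Hence $\mathbb E_\sigma\ell_{\sigma,i}+\mathbb E_{\sigma'}\ell_{\sigma',i}\ge9/10$. Averaging over $i$ and $\sigma$ gives a $\sigma$ with $\mathbb E_\sigma H_\sigma\ge9/20$. Since $H_\sigma\le1$,
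\[
\Pi^\sigma(H_\sigma\ge1/4)\ge\frac{9/20-1/4}{3/4}=\frac4{15}>\delta .
\]

\medskip\noindent\textbf{Case (II): $d<\log(1/\delta)$.}
Take $m=1$, so that $H_{+1}+H_{-1}=1$. The divergence in \eqref{eq:kl} is at most $\frac12\log(1/\delta)$. Apply the Bretagnolle--Huber inequality to $E=\{H_{+1}\ge1/2\}$. For one of the two signs it gives $\Pi^\sigma(H_\sigma\ge1/2)\ge\sqrt\delta/4$. This exceeds $\delta$, because $\delta<e^{-4}<1/16$.

This proves $(\star)$ and the theorem.\qed

\section{Proof of Theorem~\ref{thm:lowpr} [Lower bound for proper learners]}

We keep the notation $g_j$ and $s$ from Appendix~\ref{app:low}. We use Fano's inequality in the following form \citep[Chapter~2]{tsy}. If an index is uniform on $[M]$ and the corresponding laws have pairwise divergences at most $\kappa$, then any randomized guess of the index is correct with probability at most $(\kappa+\log2)/\log M$.

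\medskip\noindent\textbf{Construction of the class.}
The domain consists of a point $x_0$ and, for each integer $M\ge2$, a separate component with points $z_i^M$ and $x_{i,l}^M$, where $i\in[d]$ and $l\in[M]$. The exclusion sets of $\cH_d$ are $\{x_0\}$ and all sets
\[
\bigcup_{i\in I}\{z_i^M,x_{i,l_i}^M\},\qquad M\ge2,\quad I\subseteq[d],\quad l_i\in[M].
\]
Taking $I=\emptyset$ shows that $\cH_d^+=\cH_d$.

The points $z_1^M,\dots,z_d^M$ are shattered. Conversely, a shattered set with at least two points lies in a single component. It cannot contain two points with the same index $i$: no exclusion set contains two of the points $x_{i,l}^M$, and none contains $x_{i,l}^M$ without $z_i^M$. The VC dimension is therefore $d$.

By exchanging the labels, assume $\pi_1\psi_0^\pr\ge\Psi^\pr/2$.

\medskip\noindent\textbf{Case (I): $\alpha_0>10^{-4}$ or $\log(1/\delta)>d\log(e/\alpha_0)$.}
Here $D_0^\pr\le11D$, so $\psi_0^\imp\ge\psi_0^\pr/4$. The result follows from $(\star)$ and \eqref{eq:slack}.

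\medskip\noindent\textbf{Case (II): $\alpha_0\le10^{-4}$ and $\log(1/\delta)\le d\log(e/\alpha_0)$.}
Use the component $M=\lfloor\alpha_0^{-1/2}\rfloor\ge100$ and drop the superscript. Since $\log(e/\alpha_0)\le4\log M$, we have $D_0^\pr\le8d\log M$.

\medskip\noindent\textbf{Construction of the distributions.}
Put $\tau=\psi_0^\pr/100$ and $\beta=1-\alpha_1\ge1/50$. For $\sigma\in[M]^d$, define
\[
P_1^\sigma(x_0)=\alpha_1,\qquad P_1^\sigma(z_i)=\frac\beta d,\qquad
P_0^\sigma(x_{i,l})=\frac{\alpha_0}d\bigl(1+\tau\one\{l\ne\sigma_i\}\bigr).
\]
Place the remaining mass of $P_0^\sigma$ at $x_0$. This mass does not depend on $\sigma$ and is at least $1-1.01\sqrt{\alpha_0}>\alpha_1$.

The sets $A_0^*=\bigcup_i\{z_i,x_{i,\sigma_i}\}$ and $A_1^*=\{x_0\}$ are disjoint and satisfy $P_j^\sigma(A_j^*)=\alpha_j$. The measure $P_0^\sigma-P_1^\sigma$ is positive at $x_0$ and negative on every pair $\{z_i,x_{i,l}\}$. Thus $A_1^*$ maximizes it over all exclusion sets. The function $g_1$ of a proper learner is an average of indicators of exclusion sets, so it satisfies the hypothesis of Lemma~\ref{lem:cert}.

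\medskip\noindent\textbf{Reduction to locating the lighter points.}
Take $\lambda=2\beta/(\alpha_0(2+\tau))\in[1,1/\alpha_0]$. The measure $P_1^\sigma-\lambda P_0^\sigma$ gives mass $\beta\tau/(d(2+\tau))$ to $\{z_i,x_{i,\sigma_i}\}$. It is negative at $x_0$ and on each pair $\{z_i,x_{i,l}\}$ with $l\ne\sigma_i$, and it vanishes on the other components. Hence every exclusion set $A$ satisfies
\[
(P_1^\sigma-\lambda P_0^\sigma)(A)\le\frac{\beta\tau}{d(2+\tau)}\,\#\{i:x_{i,\sigma_i}\in A\},
\]
with equality for $A_0^*$. Put $H_\sigma:=1-\frac1d\sum_ig_0(x_{i,\sigma_i})\in[0,1]$. By Lemma~\ref{lem:cert}, a feasible output of a proper learner satisfies
\begin{equation}\label{eq:prred}
\Exc\ge\pi_1\frac{\beta\tau}{2+\tau}H_\sigma-s\ge10^{-5}\pi_1\psi_0^\pr H_\sigma-s .
\end{equation}

\medskip\noindent\textbf{Application of Fano's inequality.}
If $\sigma$ and $\sigma'$ differ in one coordinate, the laws of the sample have divergence
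\[
\frac{n\pi_0\alpha_0}d\,\tau\log(1+\tau)\le\frac{D_0^\pr}{10^4d}\le10^{-3}\log M .
\]
Draw $\sigma$ uniformly and condition on all coordinates except the $i$th. The exclusion set of $\widetilde h_0$ contains at most one of the points $x_{i,l}$, so it provides a guess of $\sigma_i$. Fano's inequality gives
\[
\mathbb E\,g_0(x_{i,\sigma_i})\le10^{-3}+\frac{\log2}{\log100}\le\frac12 .
\]
Hence some $\sigma$ has $\mathbb E_\sigma H_\sigma\ge1/2$. Under this $\sigma$, the event $H_\sigma\ge1/4$ has probability at least $1/3>\delta$. On this event, \eqref{eq:prred} and \eqref{eq:slack} show that the output is infeasible or $\Exc\ge c\Psi^\pr$, provided $c_0$ is small.\qed

\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We may assume $v\le1$, since replacing $v$ by $\min\{v,1\}$ preserves the hypotheses. Mark every observation that lies in $V$. If $\mu(V)<1$, mark each other observation independently with probability $(v-\mu(V))/(1-\mu(V))$. The number $N$ of marked observations is binomial with parameters $m$ and $v$. Given $N$, they are i.i.d.\ from a distribution $\mu'$ with $\mu'(B)=\mu(B)/v$ for $B\subseteq V$. Let $\widehat\mu'$ be their empirical distribution.

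By the Chernoff bound, $|N/(mv)-1|\le\theta/3$ except with probability $2e^{-mv\theta^2/27}\le\eta/2$. For such $N$ we have $N(\theta/3)^2(p/v)\ge2m\theta^2p/27$. If $C_1$ is large, (F1) therefore applies to the marked observations and the family $\{A\cap V:A\in\cA\}$, with parameters $\theta/3$, $p/v$ and $\eta/2$. On the resulting event, every $B=A\cap V$ satisfies
\begin{align*}
|\widehat\mu(B)-\mu(B)|
&\le\frac N{mv}\,v\,|\widehat\mu'(B)-\mu'(B)|+\Bigl|\frac N{mv}-1\Bigr|\mu(B)\\
&\le\frac{4\theta}9\bigl(\mu(B)+p\bigr)+\frac\theta3\mu(B)\le\theta\bigl(\mu(B)+p\bigr).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
(a) Both $\psi_0^\diamond$ and $\psi_1^\diamond$ are at least $\min\{1,\sqrt{D/n}\}$, and $\Psi^\diamond$ is a convex combination of them.

(b) Since $a^{3/4}\log(e/a)\le2$ for $a\in(0,1]$, we have $\alpha_j^{3/4}D_j^\diamond\le2D$. Therefore $\pi_j\alpha_j^{7/8}\psi_j^\diamond\le\min\{1,\sqrt{2D/n}\}\le2\Psi^\diamond$ by (a). Adding $\pi_{1-j}\alpha_j^{7/8}\psi_j^\diamond\le\Psi^\diamond$ gives the claim.

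(c) Put $u=\alpha_j^{-1/6}\sqrt{D/n}$. The hypothesis gives $\psi_j^\imp\ge\sqrt{D/(n\alpha_j)}=\alpha_j^{-1/3}u$. If $\pi_{1-j}\ge\alpha_j^{1/3}/2$, then $\Psi^\imp\ge\pi_{1-j}\psi_j^\imp\ge u/2$. Otherwise $\pi_j\ge1/2$ and $\psi_{1-j}^\imp\ge\min\{1,u\}$, so $\Psi^\imp\ge\min\{1,u\}/2$.
\end{proof}

\end{document}
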